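\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[breaklinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}

\title[The recurrence on code size in $b$-symbol read channels]{The Recurrence on Code Size in $b$-symbol Read Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $b$-symbol read channel outputs the cyclic windows of $b$ consecutive symbols of a stored word. Let $A_b(n,d,q)$ be the maximum size of a $q$-ary code of length $n$ in which any two codewords differ in at least $d$ windows, and let $B_b(m,r)$ be the size of a $b$-symbol ball of radius $r$ in length $m$. Verma, Patanker and Singh proved that
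$$A_b(n,d,q)\leq \frac{q^m}{B_b(m,r)}A_b(n-m,d-2r-b+1,q)$$
when $d\leq n$, $b\leq d-2r\leq n-m$ and $0\leq r\leq m$. We prove this recurrence, in its full range, in two short steps. Their case analysis is replaced by a count of windows by their first or last position, and the usual averaging over balls then applies. Under the same hypotheses, the proof allows $B_b(m,r)$ to be replaced by the size of a one-sided ball, which is strictly larger when $b\geq 2$ and $1\leq r<m$.
\end{abstract}

\maketitle

\section{Introduction}
The largest size $A_H(n,d,q)$ of a $q$-ary code of length $n$ and Hamming distance at least $d$ is unknown for most parameters, so inequalities that carry an estimate from one length to another are valuable. One of them is the bound of Laihonen and Litsyn \cite{LL} (see also \cite{BGS}). To obtain it, one keeps the codewords whose last $m$ symbols lie in a suitable ball of radius $r$ and then deletes those symbols. The ball is found by the averaging argument of Bassalygo and Elias. The deletion costs at most $2r$ in distance, because the Hamming weight of a concatenation $(u,v)$ is the sum of the weights of $u$ and $v$.

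The $b$-symbol weight $w_b$ counts nonzero cyclic windows of length $b$ instead of nonzero symbols. It is due to Cassuto and Blaum \cite{CB} for $b=2$ and to Yaakobi, Bruck and Siegel \cite{YBS} in general. The corresponding quantity $A_b(n,d,q)$ satisfies bounds of sphere-packing type \cite{CB,SF}, Singleton type \cite{Chee,DZG} and Plotkin type \cite{YLF}. Chen and Liu \cite{CL} found a recurrence of Laihonen--Litsyn type for $b=2$, and Verma, Patanker and Singh \cite[Theorem 3.3]{VPS} extended it to all $b\geq 2$. The difficulty is that $w_b$ is not additive: cutting a cyclic word in two destroys some windows and creates others. What is needed instead is the concatenation inequality
\begin{equation}\label{concat}
w_b(u,v)\leq w_b(u)+w_b(v)+b-1.
\end{equation}
Xia, Liu and Chen \cite[Lemma 3.7]{XLC} proved \eqref{concat} for binary words and $b=2$ by comparing the destroyed windows with the created ones. Singh, Singh and Yaakobi \cite[Lemma 3.1]{SSY} stated it for general $b$ and argued in the same way, but one step of their preprint is left unjustified for $b\geq 3$ (see Remark \ref{earlier}). In \cite[Lemma 3.2]{VPS} the comparison is carried out through nested cases, according to the positions of the nonzero symbols nearest to the cut. A further case analysis \cite[Lemma 3.1]{VPS} is used there to show that the deletion does not merge codewords.

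In this paper, we prove \eqref{concat} without comparing the two families of windows. We discard the $b-1$ windows of $(u,v)$ that wrap around, and charge every other nonzero window to the window of $u$ with the same first position or to the window of $v$ with the same last position. One application of \eqref{concat} then gives both the distance of the shorter code and the injectivity of the deletion. The recurrence, the inequality \eqref{concat} and the averaging step belong to the works cited above. Our contribution is the charging argument, together with a sharper recurrence that it yields; see Table \ref{tab1}. Section \ref{pre} fixes the notation. Section \ref{rec} contains the whole proof of the recurrence and uses no outside result. Section \ref{one} gives the sharper form.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Result} & $b=2$ & $b\geq 2$\\
\hline
Concatenation inequality & \cite{XLC} & \cite{SSY,VPS}, Lemma \ref{key}$^{\#}$\\
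\hline
Recurrence relation & \cite{CL} & \cite{VPS}, Theorem \ref{main}$^{\#}$, Theorem \ref{sharp}$^{*}$\\
\hline
\end{tabular}
\medskip
\caption{Earlier work and this paper. The mark $\#$ indicates a simpler proof, and $*$ a stronger statement.}
\label{tab1}
\end{table}

\section{Preliminaries}\label{pre}
Fix a finite field $\F_q$ and an integer $b\geq 1$. A word $y\in\F_q^k$ has $k$ \emph{windows}
$$(y_i,y_{i+1},\dots,y_{i+b-1}),\qquad 1\leq i\leq k,$$
with indices read modulo $k$. Exactly one window starts at each position of $y$, and exactly one ends at each position.

\begin{definition}[$b$-symbol weight and distance]
The weight $w_b(y)$ is the number of nonzero windows of $y$. The distance between $x,y\in\F_q^k$ is $d_b(x,y)=w_b(x-y)$.
\end{definition}

We use this definition for all lengths, including $k<b$. The empty word has weight $0$. We write $w_b(u,v)$ for the weight of the concatenation $(u,v)$. A window of $x-y$ vanishes if the corresponding windows of $x$ and $y$ both vanish, so
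\begin{equation}\label{tri}
w_b(x-y)\leq w_b(x)+w_b(y).
\end{equation}
Let $B_b(m,r)$ be the number of $y\in\F_q^m$ with $w_b(y)\leq r$. Let $A_b(n,d,q)$ be the largest size of a set $C\subseteq\F_q^n$ such that $d_b(x,y)\geq d$ for all distinct $x,y\in C$. In particular, $A_b(n,d,q)=1$ if $d>n$.

\section{Recurrence relation on code size}\label{rec}
We first prove the concatenation inequality, which is the only lemma we need.

\begin{lemma}\label{key}
Let $u\in\F_q^l$ and $v\in\F_q^m$, where $l+m\geq b$. Then
$$w_b(u,v)\leq w_b(u)+w_b(v)+b-1.$$
\end{lemma}
\begin{proof}
Set aside the $b-1$ windows of $(u,v)$ that wrap around from its last position to its first, and let $W$ range over the other windows.

If $W$ contains a nonzero entry of $u$, then $W$ starts in $u$, at most $b-1$ places before that entry. The window of $u$ starting at the same position therefore contains the entry too. Hence there are at most $w_b(u)$ such $W$.

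Symmetrically, if $W$ contains a nonzero entry of $v$, then $W$ ends in $v$, and the window of $v$ ending at the same position contains the entry too. Hence there are at most $w_b(v)$ such $W$. Every nonzero $W$ has now been counted.
\end{proof}

Averaging over the centers of balls turns the lemma into the recurrence.

\begin{theorem}\label{main}
Let $n,d,m,r$ be integers with $0\leq m<n$, $r\geq 0$ and $2r+b\leq d\leq n$. Then
$$A_b(n,d,q)\leq \frac{q^m}{B_b(m,r)}A_b(n-m,d-2r-b+1,q).$$
\end{theorem}
\begin{proof}
Put $d'=d-2r-b+1\geq 1$. Let $C\subseteq\F_q^{n-m}\times\F_q^m$ attain $A_b(n,d,q)$, and for $a\in\F_q^m$ let
$$C_a=\{(u,v)\in C:\ w_b(v-a)\leq r\}.$$
If $(u,v)$ and $(u',v')$ are distinct words of $C_a$, then $w_b(v-v')\leq 2r$ by \eqref{tri}, and Lemma \ref{key} gives
$$d\leq w_b(u-u',v-v')\leq w_b(u-u')+2r+b-1.$$
Thus $d_b(u,u')\geq d'$, and in particular $u\neq u'$. It follows that $|C_a|\leq A_b(n-m,d',q)$. Each codeword lies in $C_a$ for exactly $B_b(m,r)$ values of $a$, so
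\[
|C|\,B_b(m,r)=\sum_{a\in\F_q^m}|C_a|\leq q^mA_b(n-m,d',q).\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem 3.3]{VPS}; for $b=2$, \cite[Theorem 1]{CL}}]
The inequality of Theorem \ref{main} holds whenever $2\leq d\leq n$, $b\leq d-2r\leq n-m$ and $0\leq r\leq m$.
\end{corollary}
\begin{proof}
These conditions give $r\geq 0$, $2r+b\leq d\leq n$ and $0\leq m\leq n-b<n$.
\end{proof}

\begin{example}
The term $b-1$ in Lemma \ref{key} cannot be lowered. Let $u$ be the zero word of length $l\geq b$, and let $v$ be the all-one word of length $m\geq 1$. Then $(u,v)$ has exactly $l-b+1$ zero windows, so $w_b(u,v)=m+b-1$, while $w_b(u)=0$ and $w_b(v)=m$.
\end{example}

\begin{remark}\label{earlier}
The short arguments for \eqref{concat} in \cite{XLC} and in the preprint \cite{SSY} proceed by contradiction and rely on the following step: if at most $b-2$ of the wrapping windows of $u$ and of $v$ are nonzero, then every window of $(u,v)$ that meets both parts is zero. For $b=2$ this is clear. For $b\geq 3$ it is asserted without proof, and it is not a valid implication on its own. For instance, if $b=3$, $u=0010$ and $v=0000$, then each of the two families contains exactly one nonzero window. The proof of Lemma \ref{key} needs no such step.
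\end{remark}

\section{A sharper recurrence from one-sided balls}\label{one}
The proof of Lemma \ref{key} never uses the wrapped part of a window of $v$. We may therefore cut these windows off at the beginning of $v$.

\begin{definition}[One-sided weight]
For $v\in\F_q^m$, let $\lambda_b(v)$ be the number of $j\in\{1,\dots,m\}$ for which $(v_{\max(1,j-b+1)},\dots,v_j)$ is nonzero. Let $V_b(m,r)$ be the number of $v\in\F_q^m$ with $\lambda_b(v)\leq r$.
\end{definition}

\begin{theorem}\label{sharp}
Let $n,d,m,r$ be integers with $0\leq m<n$, $r\geq 0$ and $2r+b\leq d\leq n$. Then
$$A_b(n,d,q)\leq \frac{q^m}{V_b(m,r)}A_b(n-m,d-2r-b+1,q).$$
Moreover, $V_b(m,r)\geq B_b(m,r)$, with strict inequality if $b\geq 2$ and $1\leq r<m$.
\end{theorem}
\begin{proof}
In the proof of Lemma \ref{key}, suppose that $W$ contains a nonzero entry $v_p$ and ends at position $j$ of $v$. Then $\max(1,j-b+1)\leq p\leq j$. So there are at most $\lambda_b(v)$ such $W$, and
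$$w_b(u,v)\leq w_b(u)+\lambda_b(v)+b-1.$$
Also, $\lambda_b$ satisfies \eqref{tri} for the same reason as $w_b$ does. The proof of Theorem \ref{main} therefore applies to the sets $C_a=\{(u,v)\in C:\ \lambda_b(v-a)\leq r\}$. Each codeword now lies in $C_a$ for exactly $V_b(m,r)$ values of $a$, which gives the bound.

The tuple $(v_{\max(1,j-b+1)},\dots,v_j)$ is part of the window of $v$ ending at $j$. Hence $\lambda_b(v)\leq w_b(v)$ and $V_b(m,r)\geq B_b(m,r)$. Now let $b\geq 2$ and $1\leq r<m$, and let $v$ consist of $m-r$ zeros followed by $r$ ones. Then $\lambda_b(v)=r$. The window ending at position $1$ is not counted by $\lambda_b(v)$, but it contains $v_m=1$. So $w_b(v)>r$, and the inequality is strict.
\end{proof}

\begin{example}
Take $r=b<m$. Distinct positions of a word of length $m$ lie in distinct sets of $b$ windows, so $w_b(v)\leq b$ exactly when $v$ has at most one nonzero entry. On the other hand, $\lambda_b(v)\leq b$ holds for these words and also for all words supported on the last $b$ positions. It holds for no other word: a first nonzero entry at $p\leq m-b$ accounts for $j=p,\dots,p+b-1$, and a later one at $p'$ accounts for $j=\max(p',p+b)$. Hence
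$$B_b(m,b)=1+m(q-1),\qquad V_b(m,b)=q^b+(m-b)(q-1).$$
For $q=4$, $b=r=3$, $m=4$ and $9\leq d\leq n$, Theorem \ref{sharp} gives
$$A_3(n,d,4)\leq \frac{256}{67}A_3(n-4,d-8,4),$$
whereas Theorem \ref{main} with the same $m$ and $r$ has the factor $256/13$.
\end{example}

\section*{Conclusion}
The recurrence for $A_b(n,d,q)$ follows from the same averaging as in the Hamming metric, once the windows of a concatenation are counted by their first position in the left part and by their last position in the right part. The loss of $b-1$ in distance is the number of windows that wrap around. The count also gives a smaller factor in the recurrence when $b\geq 2$ and $1\leq r<m$. This comparison is for fixed $m$ and $r$, and we have not determined whether Theorem \ref{sharp} improves the best known numerical bounds.

\end{document}
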